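# BLIND G-ESTIMATES FOR SYSTEMS OF LINEAR ALGEBRAIC EQUATIONS: A SHARP THRESHOLD IN THE ANISOTROPY OF AN UNKNOWN ERROR COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of a large square system $Ax=b$, with $A$ and $A^{-1}$ bounded, is observed once as $A+n^{-1/2}C_2\Xi C_1$. The entries of $\Xi$ are independent and centred, with bounded fourth moments. Their variances and the bounded matrices $C_1,C_2$ are unknown. Let $\sigma_-^2\le\sigma_+^2$ be the extreme eigenvalues of the covariance of $C_2\Xi C_1$. An estimate of a linear form $d^\top x$ is constructed which is uniformly consistent, at any bounded level of the errors, provided that
$$(\sigma_+^2-\sigma_-^2)\,n^{-1}\operatorname{tr}(A^\top A)^{-1}\le 1 .$$
The constant 1 is sharp. If it is increased, and the admitted bounds on $A$ and $A^{-1}$ are large enough, then no estimate is uniformly consistent, even for Gaussian errors with independent identically distributed rows. With two independent observations the condition is not needed.

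**Key words:** random coefficients, G-estimates, unknown covariance, canonical equation, identifiability.

## 1. INTRODUCTION

When the coefficients of a large system of linear algebraic equations (SLAE) carry random errors, the usual regularized solutions have a bias that persists as the order grows. For linear forms of the solution, this bias is removed by the $G_8$-estimate [Girko, Babanin (1993)]; see also [Girko (1990)]. One observation of the matrix is enough for it. However, $G_8$ is computed from the variance of the errors and from two matrices $C_1,C_2$ which describe their correlations. Its consistency for $d^\top A^{-1}b$ is asserted when, after whitening, the least eigenvalue of $A^\top A$ exceeds twice the normalized variance.

A single observation does not determine even the variance, because part of the error may always be counted as part of $A$. Three questions arise:

1) can $d^\top A^{-1}b$ be estimated although the level of the errors cannot;

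2) how accurately must $C_1$ and $C_2$ be known;

3) what does a second observation add?

Theorems 1–3 answer them for square systems with $A$ and $A^{-1}$ bounded.

We recall the closest earlier work. Limit formulas for resolvents of a matrix with additive errors are given in [Girko (2001), Dozier, Silverstein (2007), Hachem et al. (2013), He, Knowles, Rosenthal (2018)]. The covariance enters these formulas as a parameter. For white noise of variance $\sigma^2/n$, the inequality $\sigma^2n^{-1}\operatorname{tr}(A^\top A)^{-1}<1$ is the condition under which the limiting singular values of the observed matrix stay away from zero [Bordenave, Capitaine (2016), Proposition 2.1]. Our condition has the spread $\sigma_+^2-\sigma_-^2$ in place of $\sigma^2$, so it allows the observed matrix to be nearly singular. The shrinkage methods of [Etter, Ying (2021), Lolas, Ying (2021)] have a different aim, which is to reduce the mean square error of the inverse. We know of no earlier consistent estimate for large errors of unknown covariance, nor of a matching impossibility theorem.

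Several ideas are borrowed. Our estimate extrapolates in the level of the errors, as does the method of [Cook, Stefanski (1994)], but it is not told where to stop. Proving non-identifiability by moving a normal component between the signal and the error goes back to [Reiersøl (1950)]; see also [Ben-Moshe (2020)]. In our problem, moving white noise leaves $d^\top A^{-1}b$ asymptotically unchanged as long as the matrix stays well conditioned. We therefore move a component of low rank, chosen along a long cycle of a hidden autoregression.

## 2. ESTIMATES WHICH DO NOT USE THE COVARIANCE OF THE ERRORS

**Definition.** Estimates $G_n$ of a quantity $v$ are *G-consistent on classes $\mathcal M_n$* if $\sup_{\mathcal M_n}\mathbf P\{|G_n-v|>\varepsilon\}\to0$ for every $\varepsilon>0$.

### 2.1. Statement of the problem

Unit vectors $b,d\in\mathbb R^n$ are given. We wish to estimate $d^\top A^{-1}b$ from the real $n\times n$ matrix
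$$X=A+N,\qquad N=n^{-1/2}C_2\Xi C_1 .$$
For $K\ge1$, the class $\mathcal M_n(K)$ consists of all such models in which the entries $\xi_{ij}$ of $\Xi$ are independent and
$$\mathbf E\xi_{ij}=0,\qquad \mathbf E\xi_{ij}^4\le K,\qquad \|A\|,\ \|A^{-1}\|,\ \|C_1\|,\ \|C_2\|\le K .$$
The variances of the $\xi_{ij}$ may differ.

Write $\langle B\rangle=n^{-1}\operatorname{tr}B$. Let $\sigma_-^2$ and $\sigma_+^2$ be the least and the greatest eigenvalue of the covariance matrix of the $n^2$ entries of $C_2\Xi C_1$. Then $\sigma_+^2\le K^5$. Put
$$\tau(A)=\langle(A^\top A)^{-1}\rangle,\qquad \kappa=(\sigma_+^2-\sigma_-^2)\,\tau(A).$$

### 2.2. Remarks

For unit vectors $u,w\in\mathbb C^n$ we have $\sigma_-^2\le n\mathbf E|u^*Nw|^2\le\sigma_+^2$. Hence, for Hermitian $B\ge0$,
$$\sigma_-^2\langle B\rangle I\le \mathbf E\,NBN^\top\le\sigma_+^2\langle B\rangle I,\tag{1}$$
and the same holds for $\mathbf E\,N^\top BN$.

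Suppose that non-random approximations $\hat C_1,\hat C_2$ are available, bounded together with their inverses. One may then pass to $\hat C_2^{-1}X\hat C_1^{-1}$, $\hat C_2^{-1}b$ and $\hat C_1^{-\top}d$, which does not change $d^\top A^{-1}b$. For equal variances, the new $\kappa$ measures the inaccuracy of the approximations. It is zero if they are correct up to scalar factors.

Below, $c$ and $C$ denote positive constants which do not depend on $n$.

### 2.3. The estimate $G_*$

For $\operatorname{Re}\eta>0$ put
$$\hat g(\eta)=\eta\langle(\eta^2I+X^\top X)^{-1}\rangle,\qquad \hat f(\eta)=d^\top(\eta^2I+X^\top X)^{-1}X^\top b .$$
Thus $\hat f(\eta)$ is the standard Tikhonov estimate with parameter $\eta^2$.

Let $\mathcal F$ be the set of quadruples $(t,g,f,v)$ with the following properties:

- $0\le t\le K^5$ and $-K\le v\le K$;
- $g$ and $f$ are holomorphic for $\operatorname{Re}\omega>0$, real for $\omega>0$, and bounded in modulus by $1/\operatorname{Re}\omega$;
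- $\operatorname{Re}g\ge0$, and
$$g(\omega)+|f(\omega)-v|\le 11K^{19}\omega^{1/3}\qquad(0<\omega\le1).\tag{2}$$

By Montel's theorem, $\mathcal F$ is compact for locally uniform convergence. Put $J=[2K^3,4K^3]$ and define on $\mathcal F$ the continuous discrepancy
$$\Delta=\max_{\eta\in J}\Big(\big|\hat g(\eta)-g(\eta+t\hat g(\eta))\big|+\big|\hat f(\eta)-f(\eta+t\hat g(\eta))\big|\Big).$$
Fix a dense sequence in $\mathcal F$ and take its first member with $\Delta<\min_{\mathcal F}\Delta+1/n$. The estimate $G_*$ is the component $v$ of this member. It is a measurable function of $X,b,d$ and $K$ alone.

## 3. LIMIT THEOREMS FOR SLAE WITH ERRORS OF UNKNOWN COVARIANCE

**Theorem 1.** *For every $K\ge1$, the estimate $G_*$ of $d^\top A^{-1}b$ is G-consistent on the models of $\mathcal M_n(K)$ with $\kappa\le1$.*

The proof uses four lemmas. The first is a form of the canonical equation found in the works cited above. We prove the version that we need. For a real square matrix $Y$ and $\eta>0$ put
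$$H(Y)=\begin{pmatrix}0&Y\\-Y^\top&0\end{pmatrix},\qquad R=(\eta I+H(Y))^{-1}.$$
Since $H(Y)$ is skew-symmetric, $\|R\|\le1/\eta$. The blocks of $R$ include
$$R_{11}=\eta(\eta^2I+YY^\top)^{-1},\quad R_{22}=\eta(\eta^2I+Y^\top Y)^{-1},\quad R_{21}=(\eta^2I+Y^\top Y)^{-1}Y^\top .$$
For $Y=X$ we have $\hat g=\langle R_{22}\rangle$ and $\hat f=d^\top R_{21}b$. The same formulas for complex $\eta$ give $|\hat g|,|\hat f|\le1/\operatorname{Re}\eta$.

**Lemma 1.** *Let $Y=Y_0+Z$, where $Z=n^{-1/2}\sum_{r=1}^{r_0}U_r\Xi V_r$. Suppose that $Y_0,U_r,V_r$ are non-random and $\|U_r\|,\|V_r\|\le K$. Suppose that $\Xi$ has order at most $2n$ and independent centred entries with fourth moments at most $K$. Put*
$$\mathcal S(M)=\operatorname{diag}(\mathbf E\,ZM_{22}Z^\top,\ \mathbf E\,Z^\top M_{11}Z).$$
*Then, for unit vectors $u,w$ and $C=C(K,r_0,\eta)$,*
$$\operatorname{Var}(u^\top Rw)\le C/n,\qquad \big\|(\eta I+H(Y_0)+\mathcal S(\mathbf ER))\,\mathbf ER-I\big\|\le Cn^{-1/2}.\tag{3}$$

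*Proof.* Write $H(Z)=n^{-1/2}\sum_\nu\xi_\nu H_\nu$, where $\nu=(i,j)$. Then $H_\nu=\Lambda_\nu H(I_{r_0})\Lambda_\nu^\top$, where $\Lambda_\nu$ has the $2r_0$ columns $(U_re_i,0)$ and $(0,V_r^\top e_j)$. Put $|w|_\nu=\|\Lambda_\nu^\top w\|$. For all vectors $u,w$,
$$|w|_\nu\le C\|w\|,\qquad\sum_\nu|w|_\nu^2\le Cn\|w\|^2,\qquad\sum_\nu(u^\top H_\nu w)^2\le C\|u\|^2\|w\|^2.\tag{4}$$
Let $R_\nu(x)$ be $R$ with $\xi_\nu$ replaced by $x$. The resolvent identity gives
$$|R_\nu(x)w|_\nu\le C(1+|x-y|)\,|R_\nu(y)w|_\nu.\tag{5}$$

Applying the identity twice, we get
$$u^\top(R_\nu(x)-R_\nu(y))w=-\frac{x-y}{\sqrt n}\,u^\top R_\nu(y)H_\nu R_\nu(y)w+O\Big(\frac{(x-y)^2}{n}|R_\nu(y)w|_\nu\Big).$$
So, for every $|y|\le2K$, the variance of $u^\top Rw$ with respect to $\xi_\nu$ alone is at most
$$Cn^{-1}\big(u^\top R_\nu(y)H_\nu R_\nu(y)w\big)^2+Cn^{-2}|R_\nu(y)w|_\nu^2 .$$
Take $y=\xi_\nu$ on the event $|\xi_\nu|\le2K$. This event has probability at least $1/2$ and is independent of the other entries. The Efron–Stein inequality and (4) now give
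$$\operatorname{Var}(u^\top Rw)\le C\sum_\nu\mathbf E\big[n^{-1}(u^\top RH_\nu Rw)^2+n^{-2}|Rw|_\nu^2\big]\le C/n .$$

Next let $\psi(x)=u^\top H_\nu R_\nu(x)w$. By (5),
$$|\psi''(x)|\le Cn^{-1}(1+|x|)\,|u|_\nu|R_\nu(0)w|_\nu,\qquad \mathbf E|R_\nu(0)w|_\nu\le C(\mathbf E|Rw|_\nu^2)^{1/2}.$$
Taylor's formula at $0$ therefore yields
$$\mathbf E\,\xi_\nu\psi(\xi_\nu)=\mathbf E\xi_\nu^2\;\mathbf E\psi'(\xi_\nu)+O\big(n^{-1}|u|_\nu(\mathbf E|Rw|_\nu^2)^{1/2}\big).$$
Summing over $\nu$, and using (4) and the Cauchy–Schwarz inequality, we obtain
$$u^\top\mathbf E[H(Z)R]w=-n^{-1}\sum_\nu\mathbf E\xi_\nu^2\;\mathbf E[u^\top H_\nu RH_\nu Rw]+O(n^{-1/2}).$$
The variance bound gives $\mathbf E\|\Lambda_\nu^\top(R-\mathbf ER)\Lambda_\nu\|^2\le C/n$. By (4), replacing the first $R$ on the right by $M=\mathbf ER$ costs $O(n^{-1/2})$. Thus, in the operator norm,
$$\mathbf E[H(Z)R]=-\mathbf E[H(Z)MH(Z)]\,M+O(n^{-1/2}).$$

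The diagonal blocks of $-\mathbf E[H(Z)MH(Z)]$ form $\mathcal S(M)$. The other two blocks are $O(n^{-1/2})$. Indeed, $n^{-1}\mathbf E\,\Xi B\Xi$ has entries $n^{-1}B_{ji}\mathbf E\xi_{ij}^2$, so its Frobenius norm is at most $Cn^{-1/2}\|B\|$. It remains to use $I=(\eta I+H(Y_0))\mathbf ER+\mathbf E[H(Z)R]$. ∎

Now take $Y_0=A$ and $Z=N$. Remove from $\mathcal S$ the largest white noise that the errors contain:
$$\mathcal S_0(M)=\mathcal S(M)-\sigma_-^2\operatorname{diag}(\langle M_{22}\rangle I,\langle M_{11}\rangle I).$$
By (1), $\mathcal S_0$ preserves positive semidefiniteness. For any linear map with this property and any $\operatorname{Re}\omega>0$, the iterations of
$$M\mapsto(\omega I+H(A)+\mathcal S_0(M))^{-1}$$
started at $I$ converge to a fixed point $M(\omega)$ with positive real part. This is [Helton, Rashidi Far, Speicher (2007), Theorem 2.1], applied to the matrix $\omega I/2+H(A)$ and the map $\omega I/2+\mathcal S_0$. The iterates are holomorphic in $\omega$ and have norm at most $1/\operatorname{Re}\omega$. By Vitali's theorem, the same is true of $M(\omega)$. Put
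$$g(\omega)=\langle M_{22}(\omega)\rangle,\qquad f(\omega)=d^\top M_{21}(\omega)b .$$

**Lemma 2.** *For $\omega>0$ we have $\langle M_{11}\rangle=\langle M_{22}\rangle$. If $\kappa\le1$, then $(\sigma_-^2,g,f,d^\top A^{-1}b)\in\mathcal F$.*

*Proof.* Let $\omega>0$ and write $\omega I+\mathcal S_0(M)=\operatorname{diag}(\Omega_1,\Omega_2)$. Block inversion gives
$$M_{11}=(\Omega_1+A\Omega_2^{-1}A^\top)^{-1},\qquad M_{22}=(\Omega_2+A^\top\Omega_1^{-1}A)^{-1},\tag{6}$$
$$\Omega_1M_{11}+AM_{21}=I,\qquad M_{21}A+M_{22}\Omega_2=I.\tag{7}$$
Applied to the iterates, (6) shows that $M$ is real and that $M_{ii}$ and $\Omega_i$ are symmetric and positive definite. By (7), $\langle\Omega_1M_{11}\rangle=\langle\Omega_2M_{22}\rangle$. The terms coming from $\mathcal S_0$ on the two sides are equal, so $\langle M_{11}\rangle=\langle M_{22}\rangle=g$.

Only (2) remains to be checked. Put $\gamma=\omega+(\sigma_+^2-\sigma_-^2)g$. By (1), $\Omega_i\le\gamma I$. From (6),
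$$g\le\langle A^{-\top}\Omega_2A^{-1}\rangle\le K^2\langle\Omega_2\rangle\le K^2\gamma,\qquad M_{22}\le\gamma(A^\top A+\gamma\Omega_2)^{-1}.\tag{8}$$
Furthermore,
$$\tau(A)-\langle(A^\top A+\gamma\Omega_2)^{-1}\rangle=\int_0^1\langle\gamma\Omega_2(A^\top A+y\gamma\Omega_2)^{-2}\rangle\,dy\ge\int_0^1\frac{\gamma\langle\Omega_2\rangle\,dy}{(K^2+y\gamma^2)^2}\ge\frac{\gamma g}{K^4(K^2+\gamma^2)} .$$
Together with (8) this gives
$$g+\frac{\gamma^2g}{K^4(K^2+\gamma^2)}\le\gamma\tau(A)=\omega\tau(A)+\kappa g\le K^2\omega+g .$$
Since $\gamma\ge g/K^2$, it follows that $g^3/(K^6+g^2)\le K^6\omega$. Considering the cases $g\le K^3$ and $g>K^3$ separately, we get $g\le2K^6\omega^{1/3}$ for $\omega\le1$.

Also $\sigma_+^2-\sigma_-^2\le1/\tau(A)\le K^2$, so $\gamma\le3K^8\omega^{1/3}$. By (7) and (8),
$$\|M_{21}-A^{-1}\|=\|M_{22}\Omega_2A^{-1}\|\le K^3\gamma^2\le9K^{19}\omega^{2/3}.$$
This proves (2). ∎

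**Lemma 3.** *The discrepancy of the quadruple in Lemma 2 tends to zero in probability, uniformly over the models.*

*Proof.* Fix $\eta\in J$. The function $\omega-\sigma_-^2g(\omega)$ is continuous, is at most $\eta$ at $\omega=\eta$, and tends to infinity. So there is $\omega\ge\eta$ with $\omega=\eta+\sigma_-^2g(\omega)$. By the first assertion of Lemma 2, $M=M(\omega)$ satisfies $(\eta I+H(A)+\mathcal S(M))M=I$. Comparison with (3) gives
$$\mathbf ER-M=-M\,\mathcal S(\mathbf ER-M)\,\mathbf ER+O(n^{-1/2}).$$
The diagonal blocks of $\mathbf ER-M$ are symmetric. By (1), the first term on the right has norm at most
$$\sigma_+^2\eta^{-2}\|\mathbf ER-M\|\le\tfrac14\|\mathbf ER-M\|.$$
Hence $\|\mathbf ER-M\|\le Cn^{-1/2}$. The variance bound now gives
$$\mathbf E|\hat g(\eta)-g(\omega)|+\mathbf E|\hat f(\eta)-f(\omega)|\le Cn^{-1/2}.$$
In particular $\mathbf E|\eta+\sigma_-^2\hat g(\eta)-\omega|\le Cn^{-1/2}$.

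By Cauchy's estimate, $g,f,\hat g,\hat f$ are Lipschitz on $[1,\infty)$ with an absolute constant. So the expression maximized in $\Delta$ tends to zero in probability at each $\eta$, and it is Lipschitz in $\eta$ with a constant depending only on $K$. A finite net in $J$ completes the proof. ∎

The data need not determine $t$, $g$ or $f$. The next lemma shows that they do determine $v$.

**Lemma 4.** *For every $\varepsilon>0$ there is $\beta=\beta(K,\varepsilon)>0$ such that, for any $n,X,b,d$, two members of $\mathcal F$ with $\Delta\le\beta$ satisfy $|v_1-v_2|\le\varepsilon$.*

*Proof.* Suppose not. By compactness we obtain limit functions $\hat g,\hat f$, with $0\le\hat g(\eta)\le1/\eta$ on $J$, and two members of $\mathcal F$ with $v_1\ne v_2$ such that
$$\hat g(\eta)=g_i(\eta+t_i\hat g(\eta)),\qquad\hat f(\eta)=f_i(\eta+t_i\hat g(\eta))\qquad(\eta\in J,\ i=1,2).$$
Assume $t_1\ge t_2$. Since $0\le t_2\hat g\le K^2/2$ on $J$, the values $\omega=\eta+t_2\hat g(\eta)$ fill an interval of positive length. On this interval,
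$$f_2(\omega)=f_1\big(\omega+(t_1-t_2)g_2(\omega)\big).$$
Both sides are holomorphic in the right half-plane, because $\operatorname{Re}g_2\ge0$. So the identity holds for all $\omega>0$. Let $\omega\downarrow0$. By (2), the argument of $f_1$ tends to zero, and we get $v_2=v_1$, a contradiction. ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, with probability tending to one uniformly, the quadruple of Lemma 2 and the quadruple defining $G_*$ both have $\Delta\le\beta$. Lemma 4 then gives $|G_*-d^\top A^{-1}b|\le\varepsilon$. ∎

Above the threshold, one sequence of distributions of $X$ is compatible with every value of $d^\top x$. This happens for any prescribed singular values of the matrix that are bounded above and below, and wherever the interval containing the spectrum of the covariance is placed.

**Theorem 2.** *Let $0\le a_-<a_+$, and let $b=b_n$, $d=d_n$ be unit vectors. Let $A=A_n$ satisfy*
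$$\sup_n(\|A\|+\|A^{-1}\|)<\infty,\qquad\liminf_n\,(a_+^2-a_-^2)\,\tau(A)>1 .$$
*There are distributions $\Pi_n$ on $n\times n$ matrices with the following property. For every real $v$ there are a constant $K$, numbers $\varepsilon_n\to0$, and random matrices $\tilde A,C_1$ such that, for all large $n$:*

*(a) $\tilde A=(A+L)O$, where $O$ is orthogonal and $\operatorname{rank}L\le\lceil\log^2n\rceil$;*

*(b) $\|\tilde A\|,\|\tilde A^{-1}\|\le K$, $|\tau(\tilde A)-\tau(A)|\le\varepsilon_n$, and the singular values of $C_1$ lie in $[a_-,a_+]$;*

*(c) $|d^\top\tilde A^{-1}b-v|\le\varepsilon_n$;*

*(d) if $\Xi$ has independent $N(0,1)$ entries and is independent of $(\tilde A,C_1)$, then the distribution of $\tilde A+n^{-1/2}\Xi C_1$ is within $\varepsilon_n$ of $\Pi_n$ in total variation.*

By rescaling we may assume $a_+=1$. Choose $\theta\in(0,1-a_-^2)$ so that
$$\rho=\sqrt{\theta\,\tau(A)}\ge\rho_0>1$$
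for large $n$. Put
$$B=A^{-1}/\sqrt{\tau(A)},\qquad x=A^{-1}b,\qquad h=x/\|x\|,\qquad k=\lceil\log^2n\rceil .$$
Then $\langle B^\top B\rangle=1$, and $B,B^{-1}$ are bounded. Define $\varphi\in(-\pi/2,\pi/2)$ by $\tan\varphi=-v/\|x\|$. For fixed $v$, $\cos\varphi$ is bounded away from zero.

Let the matrix $W$ and the vectors $z_0,\dots,z_{k-1}$ have independent $N(0,1/n)$ entries, and put $T=\sqrt\theta\,BW$. Define $q_1,\dots,q_k$ by the cyclic autoregression
$$q_{j+1}=Tp_j+\sqrt{1-\theta}\,Bz_j\qquad(0\le j<k),\tag{9}$$
where $p_j=q_j$ for $j\ge1$ and $p_0=q_k\cos\varphi+h\sin\varphi$. Going once round the cycle gives
$$(I-T^k\cos\varphi)\,q_k=T^kh\sin\varphi+\zeta,\qquad\zeta=\sqrt{1-\theta}\sum_{m=0}^{k-1}T^mBz_{k-1-m}.\tag{10}$$
The determinant of $I-T^k\cos\varphi$ is a non-zero polynomial in $W$, so (9) has a unique solution almost surely. The pair $(W,\zeta)$ does not depend on $v$.

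**Lemma 5.** *There is a fixed $m_0$ such that the event $\mathcal E_1=\{\|W\|\le3,\ \|T^{m_0}\|\le1/4\}$ has probability tending to one.*

*Proof.* The bound on $\|W\|$ is classical. For the other bound we use [Bandeira, Boedihardjo, van Handel (2023), Theorem 2.1], which gives the following. Let $Y=Y_0+\sum g_iY_i$, with Hermitian coefficients of order $m$ and independent standard normal $g_i$. Let $Y_{\rm free}=Y_0\otimes1+\sum Y_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Put $\sigma^2=\|\sum Y_i^2\|$ and $\beta^2=\|\operatorname{Cov}Y\|$. Then, with probability at least $1-e^{-y^2}$, every eigenvalue of $Y$ lies within
$$C\big\{(\sigma\beta)^{1/2}(\log m)^{3/4}+\beta y\big\}$$
of the spectrum of $Y_{\rm free}$.

Realize the semicircular family as $\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are the creation operators on the full Fock space. They are isometries with orthogonal ranges. The free counterpart of $W$ is $W_++W_-$, where
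$$W_+=n^{-1/2}\sum e_ie_j^\top\otimes\ell_{ij},\qquad W_-=n^{-1/2}\sum e_ie_j^\top\otimes\ell_{ij}^* .$$
For every $n\times n$ matrix $F$, direct multiplication gives
$$W_+^*FW_+=W_-FW_-^*=\langle F\rangle I,\qquad W_-FW_+=F^\top/n .$$
Thus $\|BW_+\|=\|W_-B\|=1$, and
$$B^{-1}-\lambda(W_++W_-)=(I-\lambda W_-B)\,B^{-1}(I-\lambda BW_+)-\lambda^2B^\top/n .$$
Fix $r\in(\sqrt\theta,1)$. For complex $|\lambda|\le r$ and large $n$, this operator has an inverse of norm at most $2\|B\|(1-r)^{-2}$.

Apply the cited theorem to the Hermitian dilation of $B^{-1}-\lambda W$, with $\sigma\le1$, $\beta^2\le2/n$ and $y=\log n$. Do this for each $\lambda$ in a sufficiently fine fixed net of the disc. Since $\|W\|\le3$, we obtain $\|(I-\lambda BW)^{-1}\|\le C$ on the whole disc $|\lambda|\le r$, with probability tending to one. Cauchy's formula then gives $\|T^m\|\le C(\sqrt\theta/r)^m$ for all $m$. ∎

Put $\mathcal E_2=\{\|W\|\le4,\ \|T^{m_0}\|\le1/2\}$. On this larger event, for large $n$,
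$$\sum_{m\ge0}\|T^m\|\le C,\qquad\|T^k\|\le n^{-10}.\tag{11}$$

**Lemma 6.** *With probability tending to one, the Gram matrix of $h,q_1,\dots,q_k$ is within $n^{-1/4}$ of the identity in norm.*

*Proof.* We expose $W$ on one vector at a time, as in [Bolthausen (2014)]. We construct orthonormal vectors $y_{i,m}$ for $i\in\{*,0,\dots,k-1\}$ and $0\le m\le2k$. Start with $y_{*,0}=h$. Obtain the $y_{i,0}$ by the Gram–Schmidt process from the vectors $Bz_i$. Then, for $m=0,1,\dots$ in turn, obtain the $y_{i,m+1}$ by continuing the process with the vectors $BWy_{i,m}$.

Each time, $W$ is applied to a unit vector which is determined by the past and is orthogonal to all vectors to which $W$ was applied before. So every new input has the form $Bz$, with $z\sim N(0,I/n)$ independent of the past. Here $\|Bz\|^2$ has mean $1$ and variance $O(1/n)$. Its scalar products with the earlier vectors have mean $0$ and variance $O(1/n)$.

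By Chebyshev's inequality, all these deviations are at most $n^{-2/5}$, outside an event of probability $O(k^4n^{-1/5})$. Then, for large $n$,
$$\|Bz_i-y_{i,0}\|\le n^{-1/3},\qquad\|BWy_{i,m}-y_{i,m+1}\|\le n^{-1/3}.$$
On $\mathcal E_2$, telescoping and (11) give, uniformly in $m\le2k$,
$$T^mBz_i=\theta^{m/2}y_{i,m}+O(n^{-1/3}),\qquad T^mh=\theta^{m/2}y_{*,m}+O(n^{-1/3}).$$
By (10), $q_k=\zeta+O(n^{-10})$. Iterating (9), we find that $q_j$ equals, up to $O(kn^{-1/3})$,
$$\theta^{j/2}y_{*,j}\sin\varphi+\sqrt{1-\theta}\,\Big(\sum_{m=0}^{j-1}\theta^{m/2}y_{j-1-m,\,m}+\cos\varphi\sum_{m=j}^{j+k-1}\theta^{m/2}y_{k+j-1-m,\,m}\Big).$$
A vector $y_{i,m}$ with $i\ne*$ occurs here only when $j\equiv i+m+1\pmod k$. So these $k$ combinations are orthogonal to one another and to $h$. Their squared lengths are $1-\theta^{j+k}\cos^2\varphi$. The Gram matrix therefore differs from the identity by $O(k^2n^{-1/3})$. ∎

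Let $Q=(q_1,\dots,q_k)$ and $P=(p_0,\dots,p_{k-1})$. Thus $P$ is a function of $Q$. Define
$$D=((1-\theta)I+\theta P^\top P)^{-1},\qquad L=\rho\,AQDP^\top,\qquad\Sigma=\Big(I+\frac{\theta}{1-\theta}PP^\top\Big)^{-1}.$$
For fixed $Q$, let $\Gamma_Q$ be the distribution of $L+n^{-1/2}\Xi\Sigma^{1/2}$, where $\Xi$ has independent $N(0,1)$ entries.

**Lemma 7.** *The total variation distance between the distributions of $(W,q_k)$ and $(W,\zeta)$ tends to zero. So does the expected total variation distance between $\Gamma_Q$ and the conditional distribution of $W$ given $Q$.*

*Proof.* Fix $W\in\mathcal E_2$. The vector $\sqrt n\,\zeta$ is centred normal. Its covariance lies between $(1-\theta)BB^\top\ge cI$ and $CI$. By (10) and (11), $\sqrt n\,q_k$ is normal with mean $O(n^{-9})$, and its covariance differs from that of $\sqrt n\,\zeta$ by $O(n^{-10})$ in norm. Their Kullback–Leibler divergence tends to zero uniformly. Pinsker's inequality and Lemma 5 give the first assertion.

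By (9),
$$\sqrt{1-\theta}\,(z_0,\dots,z_{k-1})=B^{-1}Q-\sqrt\theta\,WP .$$
For fixed $W$ this is an affine change of variables with a block cyclic matrix. Its Jacobian is a constant multiple of $\chi(W)=|\det(I-T^k\cos\varphi)|$. So the joint density of $(W,Q)$ is proportional to
$$\chi(W)\exp\Big\{-\frac n2\|W\|_F^2-\frac{n}{2(1-\theta)}\|B^{-1}Q-\sqrt\theta\,WP\|_F^2\Big\},$$
where $\|\cdot\|_F$ is the Frobenius norm. Complete the square in $W$, using $P^\top\Sigma=(1-\theta)DP^\top$ and $\sqrt\theta\,B^{-1}=\rho A$. The conditional distribution of $W$ is then seen to be proportional to $\chi(W)\,\Gamma_Q(dW)$. By (11), $\chi=1+o(1)$ uniformly on $\mathcal E_2$.

We must still show that $\Gamma_Q$ is concentrated on $\mathcal E_2$. By Lemma 5 there are $\delta_n\to0$ such that $\mathbf P(\mathcal E_1\mid Q)\ge1-\delta_n$ with probability tending to one. For such $Q$ and large $n$,
$$\frac{\Gamma_Q(\mathcal E_2)}{\Gamma_Q(\mathcal E_1)}=(1+o(1))\frac{\mathbf P(\mathcal E_2\mid Q)}{\mathbf P(\mathcal E_1\mid Q)}\le2.\tag{12}$$
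The set $\mathcal E_2$ contains a Frobenius neighbourhood of $\mathcal E_1$ of fixed radius $c$, and the covariance of $\Gamma_Q$ is at most $I/n$. Write $\Gamma_Q(\mathcal E_1)=\Phi(y)$, where $\Phi$ is the standard normal distribution function. The Gaussian isoperimetric inequality [Borell (1975)] gives
$$\Gamma_Q(\mathcal E_2)\ge\Phi(y+c\sqrt n).$$
Since $\Phi$ is log-concave, $\Phi(y+c\sqrt n)/\Phi(y)$ decreases in $y$. At $y=-1$ it exceeds $2$ for large $n$. So (12) forces $y>-1$, and hence $\Gamma_Q(\mathcal E_2)\to1$.

Both distributions thus give mass $1-o(1)$ to $\mathcal E_2$, and on this set the ratio of their densities is constant up to a factor $1+o(1)$. ∎

*Proof of Theorem 2.* Let $Q$ belong to the event of Lemma 6. All terms $o(1)$ below are uniform on this event. We have
$$P^\top P=I+o(1),\quad P^\top Q=S+o(1),\quad P^\top h=e_1\sin\varphi+o(1),\quad Q^\top q_k=e_k+o(1).$$
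Here $S$ is the $k\times k$ matrix with $Se_j=e_{j+1}$ for $j<k$ and $Se_k=e_1\cos\varphi$. In particular $D=I+o(1)$ and $\|L\|\le C$. The spectrum of $\Sigma$ lies in $[1-\theta-o(1),1]\subset[a_-^2,1]$.

Since $S^k=I\cos\varphi$,
$$(I+\rho S)^{-1}=\frac{\sum_{m=0}^{k-1}(-\rho S)^m}{1-(-\rho)^k\cos\varphi}.$$
Now we use $\rho\ge\rho_0>1$. It shows that this matrix is bounded, and that its $(k,1)$ entry is
$$\frac{(-\rho)^{k-1}}{1-(-\rho)^k\cos\varphi}=\frac1{\rho\cos\varphi}+o(1).$$
For fixed $\rho<1$ the same entry would tend to zero, which is the origin of the threshold.

By the Woodbury formula,
$$(A+L)^{-1}=\big[I-\rho\,Q(D^{-1}+\rho P^\top Q)^{-1}P^\top\big]A^{-1}.$$
This matrix is bounded and differs from $A^{-1}$ by a matrix of rank at most $k$. Hence $\tau(A+L)=\tau(A)+O(k/n)$. Since $A^{-1}b=\|x\|h$ and $q_k^\top h=o(1)$, we also get
$$q_k^\top(A+L)^{-1}b=-\|x\|\tan\varphi+o(1)=v+o(1).\tag{13}$$

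For $q\ne0$, let $O(q)$ be the reflection taking $d$ to $q/\|q\|$, or the identity if these vectors coincide. Draw $Q$ from its distribution conditioned on the event of Lemma 6, and put
$$\tilde A=(A+L)\,O(q_k),\qquad C_1=\Sigma^{1/2}O(q_k).$$
Assertions (a) and (b) have been checked. Assertion (c) follows from (13) and $\|q_k\|=1+o(1)$.

Finally,
$$\tilde A+n^{-1/2}\Xi C_1=(A+L+n^{-1/2}\Xi\Sigma^{1/2})\,O(q_k).$$
By Lemmas 6 and 7, its distribution is within $o(1)$ of that of $(A+W)O(q_k)$, and hence of that of $(A+W)O(\zeta)$. The last distribution does not depend on $v$, and we take it as $\Pi_n$. ∎

**Corollary 1.** *Let $\kappa_0\ge0$. G-consistent estimates of $d^\top A^{-1}b$ on the models of $\mathcal M_n(K)$ with $\kappa\le\kappa_0$ exist for every $K$ if and only if $\kappa_0\le1$. If $\kappa_0>1$ and $p<1$, there is $K$ such that every sequence of estimates satisfies, on these models,*
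$$\liminf_n\ \sup\ \mathbf P\{|G_n-d^\top A^{-1}b|>1\}\ge p .$$

*Proof.* Sufficiency is Theorem 1. Let $\kappa_0>1$. Apply Theorem 2 with $A=I$, $a_-=0$, $1<a_+^2<\kappa_0$, and $v=3,6,\dots,3m$. For large $n$, all the resulting models belong to one class $\mathcal M_n(K)$ and have $\kappa\le\kappa_0$.

The $m$ events $\{|G_n-v|<3/2\}$ are disjoint, so one of them has $\Pi_n$-probability at most $1/m$. For this $v$, assertions (c) and (d) show that the error exceeds $1$ with probability at least $1-1/m-o(1)$. This probability is an average over $(\tilde A,C_1)$, so the bound holds for some fixed model. Take $m\ge1/(1-p)$. ∎

The bound $K$ given by our construction grows as $\kappa_0\downarrow1$, and the threshold for a fixed $K$ is not determined here. Also, the errors in Theorem 2 are correlated within each row. We do not know whether any restriction on $\kappa$ is needed when $C_1=C_2=I$ and only the variances are unknown.

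The last theorem shows that the obstacle is peculiar to one observation. It combines familiar ideas: the use of a replicate as an instrument, estimation through polynomials [Kong, Valiant (2017)], and the smallness of products that contain a random matrix but not its transpose [Tao (2013), Bordenave, Capitaine (2016)].

**Theorem 3.** *Let $X_1,X_2$ be independent observations from two models of $\mathcal M_n(K)$ with the same $A$. If $l=l_n\to\infty$ slowly enough, depending only on $K$, then*
$$K^{-2}\sum_{j=0}^{l}d^\top(I-K^{-2}X_2^\top X_1)^jX_2^\top b$$
*is a G-consistent estimate of $d^\top A^{-1}b$, with no restriction on $\kappa$.*

*Proof.* With $A$ in place of $X_1$ and $X_2$, the sum converges to $d^\top A^{-1}b$ uniformly as $l\to\infty$. So it is enough to treat a fixed product $F_1\cdots F_r$ of factors equal to $X_1$ or $X_2^\top$, and to show that each factor may be replaced by its mean.

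Let $Y$ be the block matrix of order $(r+1)n$ with identity blocks on the diagonal and $-F_i$ in position $(i,i+1)$. The upper right block of $Y^{-1}$ is $F_1\cdots F_r$. Lemma 1 applies with $Y_0=\mathbf EY$ and $\Xi=\operatorname{diag}(\Xi_1,\Xi_2^\top)$. A matrix of order $n$ with independent centred entries and bounded fourth moments has expected norm $O(\sqrt n)$ [Latała (2005)]. Hence $\|Y^{-1}\|$ is bounded in probability. Also $\|Y_0^{-1}\|\le C$.

Fix $\eta\in(0,1)$. For a unit vector $u$ and $i=1,2$, we have $0\le u^\top R_{ii}u\le\eta\|Y^{-1}\|^2\le C\eta$ with probability at least $1/2$, where $C$ does not depend on $\eta$. The variance bound in (3) then gives $\|\mathbf ER_{ii}\|\le C\eta+o(1)$. The upper left block of the equation in (3) now yields
$$\mathbf ER_{21}=Y_0^{-1}+O(\eta^2)+o(1).$$
Moreover $\|R_{21}-Y^{-1}\|\le\eta^2\|Y^{-1}\|^3$. Use the variance bound once more, let $n\to\infty$, and then let $\eta\to0$. We obtain $u^\top(Y^{-1}-Y_0^{-1})w\to0$ in probability, uniformly over the models and the unit vectors $u,w$. The upper right block gives the claim. ∎

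## 4. EXAMPLES

The following examples are computed analytically. Let $A=C_1=C_2=I$ and $b=d$, and let the $\xi_{ij}$ be $N(0,\sigma^2)$. The true value is $1$. Fix $\eta>0$ and put $\omega=\eta+\sigma^2\mathbf E\hat g(\eta)$. Lemma 1 gives
$$\omega=\eta+\frac{\sigma^2\omega}{1+\omega^2}+o(1),\qquad\operatorname*{plim}_{n\to\infty}\Big[\hat f(\eta)-\frac1{1+\omega^2}\Big]=0.\tag{14}$$
In particular $1+\omega^2>\sigma^2$ for large $n$.

For $\sigma^2=100$, the standard estimate with any fixed parameter therefore returns at most $0.01$ in the limit. The condition for $G_8$ quoted in the introduction requires $\sigma^2$ to be known and less than $1/2$. The estimate $G_*$, with $K$ large enough, tends to $1$. It still does so for any errors of our class whose covariance has its spectrum in an unknown interval of length one, for instance $[100,101]$. If the interval is $[100,101.1]$, or even $[0,1.1]$, Theorem 2 produces well-conditioned systems with $\tau=1+o(1)$ which cannot be distinguished and have different values of $d^\top x$.

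The last example shows why Theorem 1 concerns the exact solution rather than the regularized one. Take $\sigma=1/6$, fix $\alpha>0$, and put $\eta=\sqrt\alpha$. With probability tending to one, $\|X\|,\|X^{-1}\|\le2$. So $X$ may be read either as the matrix $I$ observed with white noise, or as the matrix $X$ observed without error. Both readings have $\kappa=0$.

The form $d^\top(\alpha I+A^\top A)^{-1}A^\top b$ equals $1/(1+\eta^2)$ in the first reading and $\hat f(\eta)$ in the second. Since $\mathbf E\hat g(\eta)\ge c>0$, formula (14) shows that these values stay apart. Thus, for $K\ge3$ and any fixed $\alpha>0$, the regularized form has no G-consistent estimate from one observation on the class of Theorem 1.
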